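# Autonomous Learning of Action Models with Hidden State Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial guarantees for learning action models through an agent's own planning assume that the agent can read the state variables. This paper determines when that assumption can be dropped. An agent that sees only whether its actions succeed can learn any well-formed STRIPS domain with $|A|$ actions and $k$ preconditions per action after $O(|A|^{k+1})$ failed attempts. This is optimal even for exploring agents that see the state. The result is one case of a complete classification: a finite set of additional effects preserves learnability if and only if it cannot relay information indefinitely between variables and acts on each variable as a group of prime-power order. If the agent can also recognize states it has visited, then every STRIPS domain with bounded preconditions whose actions can be undone in a bounded number of steps is learnable. A single walk of polynomial length recovers its exponentially large state graph up to isomorphism. Without either recognition or undoing, exponentially many steps are needed.

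## 1 Introduction

An agent that learns its own action models is usually given a vocabulary of state variables and sensors that report their values. Under this assumption, STRIPS actions with boundedly many preconditions can be learned from experience [20]. Mehta, Tadepalli, and Fern [14] extend that result in two frameworks. In mistake-bounded planning (MBP), the agent learns while solving problems posed to it. In planned exploration (PLEX), it designs its own experiments. In both, someone has already decided what the variables are and made them visible.

Much work tries to do without this help. Amir and Chang [1] learn from partial observations of known variables. Bonet and Geffner [4] invent the variables, but take the whole state graph as input. Other systems learn from action traces that are supplied to them [6, 10, 18]. The closest is SIFT [10], which identifies a well-formed STRIPS domain from a sufficiently rich set of traces, but does not bound the effort an agent needs to collect them. Active automata learning [19] is polynomial in the number of states or in the diversity of the environment, and both can be exponential for a planning domain. Its application to Petri nets [9] relies on a teacher. Related guarantees for reinforcement learning with latent states depend on the number of those states [7] or require observations that split according to the latent factors [15].

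This paper gives guarantees that need no teacher and no access to the variables, and that are polynomial even when the state graph is exponential. We first consider a *blind* learner, which sees only whether each action succeeds. We show that it can learn well-formed STRIPS domains, such as Blocksworld, Gripper, and the sliding-tile puzzles, in both frameworks (Theorem 2). We then classify every finite set of additional effects, conditional or not, as learnable or unlearnable (Theorems 1 and 4). For example, hidden toggles and counters modulo 4 are learnable, whereas hidden overwrites, swaps, and counters modulo 6 are not.

General STRIPS permits overwrites and so falls on the wrong side of this boundary. We show that it becomes learnable if the learner can tell when it has returned to a state, provided that each action can be undone in a bounded number of steps (Theorem 3). The learner is not told how to undo anything, and the world is never reset. It nevertheless solves the propositional version of the reconstruction problem of [4] after visiting only polynomially many states. Neither of the two provisos can be dropped (Theorem 5).

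Several of our tools are classical. We use the state equation of Petri nets [17], the connection between $p$-groups, subword counts, and low-degree polynomials [3, 8], prediction by linear span [12], and the halving argument [13]. The lower bounds build on combination locks [16] and on the representation of conjunctions modulo composite numbers [2, 11].

## 2 Hidden Planning Domains

A domain has a set $V$ of at most $n$ variables with values in a finite set $D\supseteq\{0,1\}$, a set $A$ of at least two actions, and an initial state $s_0$. Every action has an effect and a precondition, which is a conjunction of at most $k$ literals $v=x$. An attempt at $a$ in state $s$ *succeeds* if $s$ satisfies the precondition, and then leads to a state $s\cdot a$. Otherwise it fails and nothing changes.

A word over $A$ is *executable* from $s$ if its actions succeed in turn. A *history* is a word executable from $s_0$. The *state graph* consists of the reachable states and the successful transitions, labeled by actions. The *diameter* is the largest finite distance in this graph, and $\ell\geq1$ denotes an upper bound on it.

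**Definition 2.1.** *In a* STRIPS domain, *every effect is a set of assignments $v:=x$ to distinct variables. An assignment of action $a$ is* guarded *if $v$ has the same value in all reachable states where $a$ succeeds. A STRIPS domain is* well-formed *if all its assignments are guarded.*

An assignment is guarded whenever the precondition mentions its variable, so this definition includes the well-formed domains of [10]. The number of assignments per action is unrestricted.

**Definition 2.2.** *A* gate *is a function $e:D^r\to D^r$, which may be applied to any $r$ distinct variables. For a finite set $E$ of gates, an* $E$-domain *is one in which every effect is a set of guarded assignments followed by a sequence of gates from $E$.*

Well-formed domains are the case $E=\varnothing$. An unguarded assignment is a constant unary gate, and any conditional effect involving boundedly many variables is a gate. We treat $k$, $D$, and $E$ as constants. The learner knows them, along with $A$, $n$, and $\ell$.

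**Definition 2.3.** *A* blind *learner observes only whether each attempt succeeds. A learner with* names *also observes an arbitrary identifier of the current state, with distinct states having distinct identifiers.*

Since the variables are hidden, problems are stated in terms of actions. A *problem* is a pair $(u,g)$ of a history and a word, and a plan $w$ solves it if $uwg$ is a history. A conjunctive goal is the special case in which $g$ lists actions that test conditions and have no effects.

**Definition 2.4.** *In the* MBP framework, *a generator repeatedly announces a problem $(u,g)$ and puts the simulator in state $s_0\cdot u$. The learner answers with a plan or declares that none exists. A class of domains is learnable if some learner uses polynomially many attempts per problem and gives polynomially many wrong answers in total, in expectation.*

**Definition 2.5.** *In the* PLEX framework, *the state graph is strongly connected and the learner acts from $s_0$ without resets. A class is learnable if some learner stops after polynomially many attempts and, with probability at least $2/3$, outputs a model that decides exactly which words are executable from its final state.*

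Polynomials are in $n$, $|A|$, and $\ell$, and the work on a problem may also depend on its length. Time in [14] is measured against the longest plan produced. We use $\ell$ instead, so that an exhaustive search cannot be hidden inside one long plan.

As in [14], the learner may call a sound and complete planner on models of its own making, at unit cost. The planner returns a plan within a given length bound if one exists, and it can decide plan existence without a bound. Propositional STRIPS planning is PSPACE-complete [5], so any polynomial-space computation can be delegated to such a planner. All our learners are deterministic and run in polynomial time with it. Our lower bounds allow randomization and unlimited computation.

## 3 Learning from Success and Failure

This section constructs an observable substitute for the hidden state out of the learner's own history. The construction works when the gates satisfy the following condition.

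Fix all inputs of a gate except input $i$, and read output $j$. The resulting map $D\to D$ is a *self-map* if $j=i$ and a *transfer* if $j\neq i$. Let $U$ be the monoid generated by the self-maps of $E$. Let $T$ be the set of compositions of self-maps and transfers that contain at least one transfer.

**Definition 3.1.** *$E$ is* tame *if ① $U$ is a group of permutations whose order is a power of a prime $p$, and ② for some $m$, every composition of $m$ members of $T$ is constant.*

The trivial group is allowed, so $E=\varnothing$ is tame with $p=2$. Tameness is decidable because $U$ and $T$ are finite. On Boolean variables, tame gates can only negate some of their arguments. Larger value sets admit tame conditional effects. An example on $D=\mathbb F_2^2$ adds the first coordinate of one variable to the second coordinate of another.

**Lemma 3.1.** *If $E$ is tame, the functions $D\to\mathbb F_p$ have a basis $b_0=1,b_1,\ldots,b_{|D|-1}$ with the following property. For every gate $e$, position $i$, and $j\geq1$, the difference $b_j(e(x)_i)-b_j(x_i)$ is a linear combination of products $b_{j_1}(x_1)\cdots b_{j_r}(x_r)$ with $j_1,\ldots,j_r<j$.*

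*Proof.* Write $x\approx_h x'$ if every composition of $h$ members of $T$ agrees on $x$ and $x'$, so that $\approx_0$ is equality. Let $W_h$ be the space of functions constant on the classes of $\approx_h$. Then $W_0\supseteq\cdots\supseteq W_m$, and $W_m$ consists of the constants. Each $W_h$ is invariant under $b\mapsto b\circ\mu$ for $\mu\in U$, because $T$ is closed under composition with $U$.

A $p$-group acting linearly on a nonzero finite $\mathbb F_p$-space fixes a nonzero vector. Applying this fact to successive quotients gives a basis, beginning with $b_0=1$, such that every $W_h$ is spanned by an initial segment and
$$b_j\circ\mu-b_j\in\operatorname{span}(b_0,\ldots,b_{j-1})\qquad(\mu\in U).$$

Suppose $b_j\in W_{h-1}\setminus W_h$. Let $y$ denote the inputs of $e$ other than $x_i$, and let $\mu_y$ be the corresponding self-map. Replace one coordinate of $y$ by a $\approx_h$-equivalent value. The old and new values of output $i$ are the images of these two values under a transfer, so they are $\approx_{h-1}$-equivalent. Hence $b_j\circ\mu_y$ depends only on the tuple $Y$ of $\approx_h$-classes of $y$, and
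$$b_j(e(x)_i)-b_j(x_i)=\sum_Y \mathbf 1_Y(y)\,(b_j\circ\mu_Y-b_j)(x_i).$$
Each $\mathbf 1_Y$ is a product of functions in $W_h\subseteq\operatorname{span}(b_0,\ldots,b_{j-1})$, one for each coordinate of $y$. $\square$

Consider polynomials over $\mathbb F_p$ in noncommuting symbols $X_a$, for $a\in A$, with all monomials of degree greater than $d$ set to zero. They form a finite ring of dimension $K=\sum_{i\leq d}|A|^i$. Define the *summary* of a word by
$$\Phi(a_1\cdots a_m)=(1+X_{a_1})\cdots(1+X_{a_m}).$$
Its coefficients count, modulo $p$, the occurrences of each subsequence of length at most $d$. The learner can compute it without knowing anything about the variables.

**Lemma 3.2.** *For tame $E$ there is a constant $d$, equal to $k$ when $E=\varnothing$, with the following property. In every $E$-domain and for every action $a$, the indicator that $a$ succeeds after a history $w$ is a linear function of $\Phi(w)$.*

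*Proof.* Let $r$ be the largest arity in $E$, or $0$ if $E$ is empty. Put $\omega_0=0$, $\omega_j=r\omega_{j-1}+1$, and $d=k\omega_{|D|-1}$. Introduce commuting indeterminates $\xi_{v,j}$ of weight $\omega_j$, for $v\in V$ and $j\geq1$. A polynomial in them is evaluated at a state $s$ by setting $\xi_{v,j}=b_j(s(v))$.

A guarded assignment changes $v$ from a fixed value $x$ to a fixed value $x'$. It is therefore described by the substitution
$$\xi_{v,j}\mapsto\xi_{v,j}+b_j(x')-b_j(x).$$
By Lemma 3.1, a gate is also described by a substitution that adds only terms of smaller weighted degree to each indeterminate. Composing these substitutions gives a linear operator $\theta_a$ on polynomials with $(\theta_af)(s)=f(s\cdot a)$ whenever $s$ is reachable and $a$ succeeds there. The operator $N_a=\theta_a-I$ strictly lowers weighted degree and sends constants to zero.

The indicator of a precondition is a polynomial $f$ of weighted degree at most $d$. Its value after the history $a_1\cdots a_m$ is
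$$\big((I+N_{a_1})\cdots(I+N_{a_m})f\big)(s_0).$$
Any product of more than $d$ operators $N_a$ annihilates $f$. Expanding the product thus gives a fixed linear combination of the coefficients of $\Phi(a_1\cdots a_m)$. $\square$

Two histories that reach the same state can have different summaries. The next lemma shows that short experiments suffice anyway.

**Lemma 3.3.** *Suppose the state graph is strongly connected, and let $L=d(2\ell+1)+\ell$. If $w$ is executable from a reachable state $s$, then $\Phi(w)$ is a linear combination of summaries of words of length at most $L$ that are executable from $s$.*

*Proof.* Let $w=a_1\cdots a_m$. Choose paths $\alpha_i$ from $s$ to $s\cdot a_1\cdots a_i$ and $\beta_i$ back to $s$, each of length at most $\ell$, with $\alpha_0$ empty. Summaries are units of the ring, and
$$\Phi(w)=\Big(\prod_{i=1}^m\Phi(\alpha_{i-1}a_i\beta_i)\,\Phi(\alpha_i\beta_i)^{-1}\Big)\Phi(\alpha_m).$$
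In a finite ring, the inverse of a unit is a positive power of it. Hence $\Phi(w)=\Phi(\gamma_1)\cdots\Phi(\gamma_M)\Phi(\alpha_m)$ for closed walks $\gamma_i$ at $s$ of length at most $2\ell+1$.

Write $\Phi(\gamma_i)=1+Y_i$ and expand. Products of more than $d$ factors $Y_i$ vanish, because the $Y_i$ have no constant term. Substituting $Y_i=\Phi(\gamma_i)-1$ into the remaining products leaves a combination of summaries $\Phi(\gamma_{i_1}\cdots\gamma_{i_j}\alpha_m)$ with $j\leq d$. $\square$

**Theorem 1.** *If $E$ is tame, then $E$-domains are learnable by a blind learner in both frameworks. It makes at most $|A|K$ mistakes in MBP. In PLEX it makes at most $|A|K(L+1)$ attempts, of which at most $|A|K$ fail.*

*Proof.* For each action $a$, the learner records summaries of histories after which it attempted $a$, together with the outcomes. Call a pair $(w,a)$ *known* if $\Phi(w)$ lies in the span of these summaries, and predict its outcome by the same linear combination of the recorded outcomes. By Lemma 3.2, predictions for histories are correct. Recording an unknown pair increases the dimension of a span, which can happen at most $|A|K$ times.

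Let $M$ be the model whose states are summaries, in which $a$ multiplies the state by $1+X_a$ and is enabled unless its predicted outcome is $0$. Its transitions are computable in polynomial time. It is over-general in the sense of [14], since every history is a path in it.

Given a problem $(u,g)$, the MBP learner asks for a word $w$ of length at most $\ell$ such that $wg$ is a path from $\Phi(u)$ in $M$. If there is none, the problem is unsolvable. Otherwise the learner answers $w$ and executes $wg$. If an action fails, the first such action was enabled in $M$, so its pair was unknown. The learner records it. This proves the mistake bound.

The PLEX learner is Algorithm 1. Every iteration records an unknown pair, makes at most $L+1$ attempts, and fails at most once. When the algorithm returns, induction on $|w|$ shows that $(uw,a)$ is known for every $a$ and every executable continuation $w$ of length at most $L$. Since $\Phi(uw)=\Phi(u)\Phi(w)$, Lemma 3.3 extends this to all lengths. Thus $M$ is exact from $\Phi(u)$. $\square$

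**Algorithm 1** BLIND EXPLORATION
```
1: u ← the empty word
2: loop
3:    plan for a word w, |w| ≤ L, and an action a such that every step
      of w is predicted to succeed after u and (uw, a) is unknown
4:    if there is none then return M and Φ(u)
5:    execute w, attempt a, and record the outcome of (uw, a)
6:    u ← uwa if a succeeded, and uw otherwise
```

For a state $s$, let $\chi(s)\in\{0,1\}^{V\times D}$ be the indicator vector of its true literals.

**Theorem 2.** *A blind learner can learn well-formed STRIPS domains with $O(|A|^{k+1})$ mistakes in MBP and $O(|A|^{k+1})$ failed attempts in PLEX, regardless of the number of variables. The PLEX output determines the state graph up to isomorphism. For $k\geq2$, the PLEX bound is optimal even for learners that observe all variables.*

*Proof.* The upper bounds are Theorem 1 with $d=k$.

Suppose the same words are executable from $s$ and $s'$, and take a path $w$ from $s$ to $s'$. Each action changes $\chi$ by a fixed integer vector, so $\chi(s'\cdot w)=2\chi(s')-\chi(s)$. This is a 0/1 vector only if $s=s'$. The state graph is therefore the minimal automaton of the executable words, without its rejecting sink.

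For the lower bound, take $k$ tokens, each on its own cycle of $m$ positions, with one Boolean variable per position. A move requires its source to be occupied and its target to be empty. Add $m$ actions without effects, each requiring its own secret placement of the tokens. Then $|A|=(k+1)m$, and an exact model must identify one of $m^{km}$ choices of secrets.

Fix the random bits of a learner with at most $B$ failures so that it is correct for at least $2/3$ of these choices. Its run is determined by the outcomes of its attempts at secret actions that have not yet succeeded. These outcome sequences are prefix-free and contain at most $B$ failures and $m$ successes. Hence
$$\tfrac23\,m^{km}\leq\binom{B+m}{m}\leq\Big(\frac{e(B+m)}{m}\Big)^m,$$
which gives $B=\Omega(m^{k+1})$. $\square$

## 4 Planned Exploration with Named States

An unguarded assignment may or may not change its variable, so counting actions no longer tracks the state. The key observation of this section is that the way an action is undone determines what it changed. A learner with names can check an undoing and count that instead.

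**Definition 4.1.** *A domain is* $c$-undoable *if, whenever $a$ succeeds in a reachable state $s$, some word of length at most $c$ leads from $s\cdot a$ back to $s$. A* loop *is a nonempty word of length at most $c+1$. It is* valid *at $s$ if it is executable from $s$ and ends at $s$.*

The undoing word may depend on $s$. Throughout this section, $c\geq1$ is a known constant and the domain is a $c$-undoable STRIPS domain. Its state graph is then strongly connected. We write $\Lambda$ for the set of loops.

**Lemma 4.1.** *Suppose a loop $\lambda$ with first action $a$ is valid somewhere. Then its validity is equivalent to a conjunction of literals. Moreover, the integer vector $\Delta_\lambda=\chi(s\cdot a)-\chi(s)$ is the same for all states $s$ at which $\lambda$ is valid.*

*Proof.* Let $W$ be the set of variables tested or assigned in $\lambda$, and let $\lambda$ be valid at $s$. If $v$ is assigned in $\lambda$, then $s(v)$ is the last value assigned to it. If $v$ is only tested, then $s(v)$ is the value tested. All states at which $\lambda$ is valid therefore agree on $W$. Both validity and the change made by $a$ depend only on the values in $W$. $\square$

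A *labeling* of a path assigns to each step a loop that begins with the action of that step and is valid just before it. Every path in the state graph has a labeling. By Lemma 4.1, a path from $s$ to $s'$ labeled $\lambda_1,\ldots,\lambda_m$ satisfies
$$\chi(s')=\chi(s)+\Delta_{\lambda_1}+\cdots+\Delta_{\lambda_m}.\tag{1}$$

**Lemma 4.2.** *Fix a reachable state $s^*$. The state graph rooted at $s^*$ is determined up to isomorphism by the executable words of length at most $2\ell$ from $s^*$ and the loops that are valid after each of them.*

*Proof.* Suppose reachable states $s$ and $s'$ have the same executable words of length less than $\ell$, with the same valid loops after each. Take a labeled path of length at most $\ell$ from $s$ to $s'$. The same actions and labels form a labeled path from $s'$. By (1), its endpoint has indicator vector $2\chi(s')-\chi(s)$, which forces $s=s'$.

The given data consequently decide whether two words of length at most $\ell+1$ lead from $s^*$ to the same state. Words of length at most $\ell$ reach all the vertices, and their one-action extensions give all the edges. $\square$

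To gather these data, the learner must be able to return to a fixed state, which we call the *anchor*. A *probe* executes a word from the anchor, up to its first failure, and then returns there. A wrong guess about how to return can lose the anchor, and we call this a *slip*. The current state then becomes the new anchor.

**Lemma 4.3.** *Probes can be carried out with $O(c)$ attempts per action and with $O\big(n|A|(|A|+1)^c\log|D|\big)$ slips over the entire run.*

*Proof.* A *candidate* is a $c$-undoable STRIPS domain on $A$, with $n$ variables, at most $k$ preconditions per action, and diameter at most $\ell$, that reproduces all successes, failures, and equalities and inequalities of names seen so far. The true domain, padded with constant variables if necessary, is always a candidate. Initially there are at most $H=(|D|+1)^{n(2|A|+1)}$ candidates.

After a successful step $a$ of a probe, every candidate supplies an undoing word among at most $Q=(|A|+1)^c$ possibilities. The learner executes the word $\beta$ that works in the most candidates. If $\beta$ succeeds and restores the previous name, the learner pushes $\beta$ on a stack and repeats $a$. At the end of the probe, it pops and executes the stored words to reach the anchor.

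If $\beta$ does not work, a slip occurs, and at least a $1/Q$ fraction of the candidates is eliminated. There are thus at most $Q\ln H$ slips. Candidates can be recognized and counted in polynomial space, so the planner can be used to find $\beta$. $\square$

**Theorem 3.** *With names, $c$-undoable STRIPS domains are learnable in the PLEX framework using*
$$n\,\ell\,\log|D|\cdot|A|^{O(c(k+c))}$$
*attempts. The learner outputs a STRIPS domain and a state of it. The state graph of this domain is isomorphic to the true one, by a map that preserves action labels and takes the output state to the learner's current state.*

*Proof.* We describe a run between slips. Associate with a labeled path from the anchor the *point* $z\in\mathbb F_2^\Lambda$ that counts its labels modulo 2. By (1), every literal at the end of the path is an affine function of $z$. Let $\psi_j(z)$ list the multilinear monomials of degree at most $j$ in $z$, including $1$. Two facts follow.

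1. The success of an action is a linear function of $\psi_k(z)$.
2. By Lemma 4.1, the validity of a loop is equivalent to a system of homogeneous linear equations in $\psi_1(z)$.

To *survey* the end of a labeled path $w$, the learner probes $w\lambda$ for every loop $\lambda$. It records the point, the actions that succeed there, and the loops that are valid there. Say that $\lambda$ is *certified* at $z$ if $\psi_1(z)$ lies in the span of the vectors $\psi_1(z')$ for surveyed points $z'$ at which $\lambda$ was valid. By fact 2, certified loops are valid.

Call $z$ *covered* if both of the following hold.

- The vector $\psi_k(z)$ lies in the span of the vectors $\psi_k(z')$ of the surveyed points. By fact 1, the learner then knows which actions succeed at $z$.
- Each of these actions begins some loop that is certified at $z$.

A word is *traced* by starting at $z=0$ and processing its actions in order. Each step requires the current point to be covered and the action to succeed there. The step is labeled with the lexicographically first certified loop that begins with the action, and $z$ is updated. By induction, a traceable word $w$ is executable and is correctly labeled. Write $z(w)$ for its final point.

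The learner runs Algorithm 2. Every survey in lines 2–3 enlarges a span. If the first condition for being covered fails, it enlarges the span of the $\psi_k$. Otherwise some successful action begins no certified loop. Undoability supplies a valid loop for that action, the survey finds it, and the span for that loop grows. The number of surveys is therefore at most $(|\Lambda|+1)^k+|\Lambda|(|\Lambda|+1)$. When they end, induction on length shows that a word of length at most $2\ell+c+1$ is executable exactly when it is traceable.

It remains to find all the valid loops, since some may not be certified. Let $|w|\leq2\ell$, let $w\lambda$ be executable, and put $\delta=z(w\lambda)-z(w)$. By (1), $\lambda$ is valid after $w$ exactly when
$$\sum_{\mu:\,\delta_\mu=1}\Delta_\mu\equiv0\pmod 2.$$
This condition depends only on $\delta$, which is a sum of at most $c+1$ unit vectors. Lines 4–5 thus settle every such question with at most $(|\Lambda|+1)^{c+1}$ probes.

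The learner now has the data required by Lemma 4.2. Every deduction above also holds in each remaining candidate, because a candidate satisfies the same assumptions and gives the same observations. All candidates therefore have the correct rooted state graph.

Each probe takes $O(c(\ell+c))$ attempts, and $|\Lambda|\leq(|A|+1)^{c+1}$. Multiplying the cost of one run by the number of restarts allowed by Lemma 4.3 gives the stated bound. All searches in the algorithm take polynomial space. $\square$

**Algorithm 2** EXPLORATION WITH NAMES
```
1: anchor ← current state; discard all surveys    // restart here after a slip
2: while some traceable w with |w| ≤ 2ℓ + c has z(w) uncovered do
3:    survey the end of w
4: for each δ of the form z(wλ) − z(w), with wλ traceable, |w| ≤ 2ℓ, λ ∈ Λ do
5:    probe one such wλ and record whether λ is valid after w
6: return any candidate and its current state
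```

Names are used only to test equality. As in work on latent states [7], such a test can be built from raw observations.

**Corollary 4.1.** *Suppose that, instead of a name, the learner can draw independent observations from a distribution determined by its current state. Suppose also that a known finite class $\mathcal F$ contains a function that is constant on the observations of each state and takes different values for different states. If the learner can search $\mathcal F$, then Theorem 3 holds with probability $1-\varepsilon$ using $O(\log(|\mathcal F|B/\varepsilon))$ observations per attempt, where $B$ is the bound on attempts.*

*Proof.* Draw $m$ observations at every visit. Declare two visits different if some $f\in\mathcal F$ is constant on each sample, with two different values. Distinct states are always declared different. For two visits to one state, a fixed $f$ whose values have distribution $\pi$ causes an error with probability $\sum_{y\neq y'}(\pi_y\pi_{y'})^m\leq4^{1-m}$. Take a union bound over $\mathcal F$ and over the pairs of visits in the deterministic run with exact names. $\square$

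## 5 A Family of Locks

This section shows that tameness is necessary in Theorem 1 and that neither assumption of Theorem 3 can be dropped. All the proofs hide a secret that can be tested only one guess at a time.

**Definition 5.1.** *A* lock *of size $N$ is a family of $N$ strongly connected domains $P_\sigma$ on the same actions, one of which, called* door, *has no effect and succeeds somewhere in each state graph. For every word $w$ without* door, *whether $w$ is a history does not depend on $\sigma$, and $w\,$*door *is a history for at most one $\sigma$. The lock is* named *if states can be named so that the name reached by such a history $w$ does not depend on $\sigma$.*

**Lemma 5.1.** *On a lock of size $N$, a blind PLEX learner needs at least $2N/3-1$ attempts. If a blind MBP learner makes at most $B$ attempts per problem and at most $B$ expected mistakes, for an integer $B\geq1$, then $8B(B+1)>N$. For named locks, the same bounds hold with names.*

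*Proof.* Choose $\sigma$ uniformly, fix the learner's random bits, and simulate the learner with every attempt at *door* failing. Each attempt makes this simulation wrong for at most one secret. A PLEX model is exact for at most one of the other secrets, because it must exhibit a word that opens the door. With $B$ attempts, the probability of success is thus at most $(B+1)/N$.

In MBP, pose the problem of opening the door from $s_0$ a total of $4B$ times. Each answer is correct for at most one secret. For all but $4B(B+1)$ secrets, every answer is therefore wrong. If $8B(B+1)\leq N$, the expected number of mistakes is at least $2B$, a contradiction. $\square$

Our locks use a token that moves among positions, with one variable per position. An *edge* is an action that requires its source to be occupied and its target to be empty, and moves the token. The *selection path* has positions $Q_0,\ldots,Q_t$, with $m$ parallel edges from $Q_{i-1}$ to $Q_i$. Edge $x$ of layer $i$ also requires $y_{i,x}=0$ and sets $y_{i,x}:=1$. The token starts at $Q_0$ with all $y_{i,x}=0$, so traversing the path records a guess $y\in[m]^t$. All these assignments are guarded.

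**Lemma 5.2.** *Let all gates of $E$ be bijections, let $m\geq2$, and let $I_1,\ldots,I_R\subseteq[t]$ have size at most $h$. Take work variables with fixed initial values and a conjunction of at most two literals on them. Suppose that for every $\sigma\in[m]^t$ there are gate sequences $\gamma(\sigma,j,u)$, for $j\leq R$ and $u\in[m]^{I_j}$, such that running*
$$\gamma(\sigma,1,y|_{I_1}),\ \ldots,\ \gamma(\sigma,R,y|_{I_R})$$
*satisfies the conjunction exactly when $y=\sigma$. Then there is a named lock of size $m^t$ consisting of $1$-undoable $E$-domains with $k=3$. The number of actions, the number of other variables, and the diameter are all $O(tm+Rm^h)$.*

*Proof.* Follow the selection path by $R$ stages. Stage $j$ has two complete $m$-ary trees whose levels are indexed by $I_j$. The token enters at the root of the first tree and leaves at the root of the second. In both trees, the edge for value $x$ at level $i$ requires $y_{i,x}=1$. An edge carrying $\gamma(\sigma,j,u)$ joins the two leaves indexed by $u$. The action *door* requires the final position and the given conjunction.

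Give every edge a reverse edge that retains its tests of unchanged variables and undoes its effect. This is possible because the inverse of a bijective gate is a power of that gate. The state graph is then a tree of guesses with one path attached to each complete guess. A state is determined by the token position and the guess so far, which serve as its name. Only the success of *door* depends on $\sigma$. $\square$

**Theorem 4.** *For every finite set $E$ of gates and every $k\geq3$, the following are equivalent:*

1. *$E$ is tame.*
2. *$E$-domains are learnable by a blind learner in the MBP framework.*
3. *$E$-domains are learnable by a blind learner in the PLEX framework.*

*If $E$ is not tame, learning is impossible even with names. If its gates are also bijections, this remains true for $1$-undoable domains.*

*Proof.* Theorem 1 covers tame $E$. For any other $E$, we build named locks whose size is superpolynomial in the descriptions and diameters of their domains, and apply Lemma 5.1.

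Any member of $U$ can be applied to a variable by a gate sequence that uses fresh helper variables with suitable initial values. Likewise, for $\tau\in T$, some gate sequence takes a variable holding $x$ and leaves $\tau(x)$ in a fresh variable. Every application below has its own helpers. We also use the fact that every map of a finite set into itself has an idempotent power. In the first three cases $m=2$, and the lock has size $2^t$ with $O(t)$ actions, variables, and diameter.

*Case 1: Some gate is not a bijection.* Let $f$ be an idempotent power of it, and choose a tuple $x$ with $f(x)\neq x$. The work variables start at $x$. In layer $i$ of the selection path, the edge that disagrees with $\sigma_i$ applies $f$. At $Q_t$, the work variables hold $x$ if $y=\sigma$ and $f(x)$ otherwise. The action *door* tests this position and one literal that distinguishes the two tuples.

Add a return path from $Q_t$ to $Q_0$. It first applies $f$, then clears the guess one coordinate at a time, and finally changes $f(x)$ to $x$ one variable at a time. Each assignment tests its variable first. The token position and the variables $y_{i,x}$ determine the state, so this is a named lock.

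In the remaining cases all gates are bijections, and we use Lemma 5.2.

*Case 2: Condition ② fails.* Then $T$ contains a nonconstant idempotent $\tau$. To see this, take a nonconstant composition of more than $|T|$ members. Two of its prefixes are the same map $\pi$, so $\pi=\pi\circ\rho$ for some $\rho\in T$. If the idempotent power of $\rho$ were constant, then $\pi$ and the whole composition would be constant.

Let $x_0$ be the initial value of the output variable in a gate sequence for $\tau$. Choose $x$ in the image of $\tau$ with $x\neq\tau(x_0)$. Chain $t+1$ copies of the sequence, feeding $x$ to the first and each output to the next copy. Run copy $i\leq t$ only if $y_i=\sigma_i$, and always run the last copy. The final output is $x$ if $y=\sigma$, and it is $\tau(x_0)$ otherwise.

*Case 3: $U$ contains a map that is not a permutation.* Take an idempotent power $f$ of it and a value $x$ with $f(x)\neq x$. Start a variable at $x$, and apply $f$ at stage $i$ if $y_i\neq\sigma_i$. The variable ends at $x$ exactly when $y=\sigma$.

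*Case 4: $U$ is a permutation group whose order has distinct prime factors $p$ and $q$.* Choose $\mu,\nu\in U$ of orders $p$ and $q$, and values $x,x'$ with $\mu(x)\neq x$ and $\nu(x')\neq x'$. Let $p^a$ and $q^b$ be the least powers of these primes that exceed $\sqrt t$. Put $z_i=[y_i=\sigma_i]$, and let $J=t-\sum_i z_i$ count the wrong coordinates. As in [2], Lucas' theorem gives
$$[p^a\nmid J]\equiv1-\prod_{i<a}\Big(1-\binom{J}{p^i}^{p-1}\Big)\pmod p.$$
The right side is a polynomial $\sum_I\alpha_I\prod_{i\in I}z_i$ of degree less than $p^a$, and we take $0\leq\alpha_I<p$. Define coefficients $\beta_I$ for $[q^b\nmid J]$ modulo $q$ in the same way.

Start two variables at $x$ and $x'$. Use one stage for each set $I$ of size less than $\max(p^a,q^b)$. If $y|_I=\sigma|_I$, that stage applies $\mu^{\alpha_I}$ to the first variable and $\nu^{\beta_I}$ to the second. Otherwise it does nothing. Both variables end at their initial values exactly when $p^aq^b$ divides $J$. Since $p^aq^b>t$, this means $J=0$. With $m=t$, the lock has size $t^t$, while its domains have descriptions and diameter $t^{O(\sqrt t)}$. $\square$

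In particular, Theorem 3 cannot be extended to arbitrary conditional effects. The effect "if $v$ holds, negate $v'$" is a bijective gate that falls under Case 2.

**Theorem 5.** *Boolean STRIPS domains with $k=3$ are not learnable in either framework in each of these settings: ① the learner has names and the domains are only required to be strongly connected; ② the domains are $1$-undoable and the learner is blind. Both settings admit locks of size $2^t$ with $O(t^2)$ actions and $O(t)$ variables and diameter.*

*Proof.* For ①, use Case 1 of Theorem 4 with the constant unary gate $0$.

For ②, use positions $Q_0,\ldots,Q_t$, guess bits $y_1,\ldots,y_t$, and a bit $v$ that is initially $1$. The token starts at $Q_0$, where guarded assignments can flip any guess bit. Token moves now test only their source position. For each layer $i$ and bit $x$, include the following moves, all of which require $y_i=x$:

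- a forward move $a_{i,x}$ from $Q_{i-1}$ to $Q_i$;
- forward moves $a_{i,x,j,x'}$, for $j>i$ and each bit $x'$, that also require $y_j=x'$;
- backward moves $b_{i,x,0}$ and $b_{i,x,1}$.

If $x=\sigma_i$, these moves leave $v$ alone. Otherwise $a_{i,x}$ sets $v:=0$, the move $a_{i,x,j,x'}$ sets $v:=[x'\neq\sigma_j]$, and $b_{i,x,\eta}$ sets $v:=\eta$. The action *door* requires position $Q_t$ and $v=1$. No other action tests $v$.

We claim that whenever the token is at $Q_i$ and $v=1$,
$$y=\sigma\quad\text{or}\quad y_j\neq\sigma_j\text{ for some }j>i.\tag{2}$$
Condition (2) always holds at $Q_0$. If $y_i=\sigma_i$, it means the same thing on both sides of layer $i$. If $y_i\neq\sigma_i$, it holds at $Q_{i-1}$, and a forward move sets $v$ to $1$ only when it tests a later wrong bit. This proves the claim. Hence *door* can succeed only when $y=\sigma$. It does succeed if the agent sets $y=\sigma$ at the start and walks forward.

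It remains to check that every move can be undone in one step. This is immediate for flips and for layers with $y_i=\sigma_i$. Suppose $y_i\neq\sigma_i$. A forward move made with $v=\eta$ is undone by $b_{i,y_i,\eta}$. A backward move made with $v=0$ is undone by $a_{i,y_i}$. For a backward move made with $v=1$, condition (2) supplies a wrong bit $j>i$, and $a_{i,y_i,j,y_j}$ undoes the move.

The domains are therefore $1$-undoable and form a lock. Every state is within $t$ steps of position $Q_0$, where the guess and $v$ can be set arbitrarily in $O(t)$ steps. The diameter is thus $O(t)$. $\square$

## 6 Conclusion

This paper has shown that autonomous learning of action models does not depend on being given the state variables. Success and failure alone suffice exactly when the unguarded effects are tame. For STRIPS domains whose actions can be undone quickly, the ability to recognize a state suffices to recover the entire state graph from one polynomial walk. In both settings the learner works with counts of its own experience, in which the hidden preconditions become polynomials of bounded degree.

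The results concern deterministic propositional domains with a bounded number of preconditions, and they leave the computational burden to the planner. Algorithm 1 uses it only to find short plans, whereas Algorithm 2 also uses it to count candidate domains. The results further assume that the model class describes the domain exactly, which is stronger than the adequacy assumption of [14]. Natural next steps are to reduce the exponent in Theorem 3, to replace its counting step with a practical procedure, and to treat actions with stochastic outcomes.
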